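# A short proof of the two-variable Laurent expansion for Markov renewal decision problems with instantaneous actions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a finite Markov renewal decision problem let the instantaneous actions be given a duration $\varepsilon$ and an income analytic at $\varepsilon=0$. Weeda expanded the discounted income of a fixed policy in $\varepsilon$ and the interest rate $s$, assuming that finitely many moments exist and that time passes in every ergodic set. His theorem is proved here under the same assumptions by a single premultiplication, which makes the evaluation equation nonsingular at $s=0$. No renewal theorem, Tauberian theorem or solvability lemma is needed. For small $\varepsilon$ the proof also shows that the series in $\varepsilon$ converge and that the remainder is uniform. All coefficients are obtained from the inverse of one matrix. The consequences for the computation of optimal policies are then derived.

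KEY WORDS & PHRASES: *Markov renewal programming, instantaneous actions, small interest rates, partial Laurent expansion.*

## 1. INTRODUCTION

Laurent expansions in the interest rate were used by MILLER and VEINOTT [10] and VEINOTT [11] to rank policies in Markov decision problems. DENARDO [3] treated finite Markov renewal programs with finitely many moments, and DEKKER and HORDIJK [2] a countable state space. WEEDA [12] introduced a second variable, the duration $\varepsilon$ of the actions usually idealized as instantaneous. His main result ([12], theorem 3.1) expands the discounted income $v(s,\varepsilon)$ in both variables and determines the coefficients.

The difficulty is that the equation $[I-q(s,\varepsilon)]v=g$ is singular at $s=0$, where $q$ becomes a stochastic matrix $P$. The proof in [12] constructs candidate coefficients by a lemma of Denardo on singular systems, substitutes the double series into the equation, and estimates the error. This takes two bounds on $[I-q]^{-1}$, one from the elementary renewal theorem and a Tauberian theorem, the other from [3].

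This report removes the singularity first. Let $P^*$ be the Cesàro limit of the powers of $P$. For small $\varepsilon$ the matrix
$$[I+P^*/s]\,[I-q(s,\varepsilon)]$$
has an invertible limit as $s\downarrow0$. A geometric series therefore gives the expansion together with its remainder, and the equations for the coefficients are read off afterwards. The only probabilistic step is a maximum principle, lemma 2.2.

Removing a singularity by a factor built from a projection is a known device for analytic matrix and operator functions; see HOWLAND [7] and GESZTESY, HOLDEN and NICHOLS [5]. Related reductions are given by AVRACHENKOV, HAVIV and HOWLETT [1] and, for the matrix pencils of dynamic programming, by LAMOND [9]. None of their results is used below. What is added here is that one explicit factor serves for all small $\varepsilon$ and every chain structure, and that it needs only the moments assumed in [12], under which $q$ need not be analytic at $s=0$.

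As an illustration take the second policy in the example of [12]. The system alternates between two states, with times $\varepsilon$ and $1$ and incomes $2$ and $0$, so that
$$q=\begin{bmatrix}0&e^{-s\varepsilon}\\ e^{-s}&0\end{bmatrix},\qquad g=\begin{bmatrix}2e^{-s\varepsilon}\\0\end{bmatrix},\qquad P^*=\begin{bmatrix}\frac12&\frac12\\ \frac12&\frac12\end{bmatrix}.$$
Premultiplying $[I-q]v=g$ by $sI+P^*$ and letting $s\downarrow0$ gives
$$\begin{bmatrix}\frac32&-1+\frac\varepsilon2\\ -\frac12&1+\frac\varepsilon2\end{bmatrix}\lim_{s\downarrow0}sv=\begin{bmatrix}1\\1\end{bmatrix}.$$
The determinant is $1+\varepsilon$, and the average income is $2/(1+\varepsilon)$ in both states.

Sections 2 and 3 contain the complete proof. Section 4 deals with optimal policies and is not needed for it.

## 2. THE MODEL AND PRELIMINARIES

Let $J$ be a finite set of states, $K(l)$ the finite set of actions in state $l$, and $F=\prod_{l\in J}K(l)$ the set of policies. There are two kinds of action.

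An *ordinary action* in state $l$ specifies the joint distribution $Q_{lr}(dt)$ of the next state $r$ and the intertransition time $t\ge0$. It also specifies the expected income $G_l(dt)$ earned during the transition, as a function of the elapsed time.

An *$\varepsilon$-time action* specifies transition probabilities independent of $\varepsilon$. It lasts exactly $\varepsilon$ and then pays an amount $G_l(\varepsilon)$ which is analytic at $\varepsilon=0$.

Fix a policy. Let $P$ be its transition matrix, $A$ the set of states in which it takes an $\varepsilon$-time action, and $\bar A=J\setminus A$. The standing assumption is that of [12], theorem 2.6(iii).

**2.1. ASSUMPTION.** For every policy, each ergodic set of $P$ contains a state of $\bar A$ whose intertransition time is not almost surely zero.

Let $q(s,\varepsilon)$ and $g(s,\varepsilon)$ be the Laplace–Stieltjes transforms of the transition law and the income. For $s>0$ the expected discounted income is the solution of
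$$[I-q(s,\varepsilon)]\,v(s,\varepsilon)=g(s,\varepsilon).\tag{2.1}$$
With $G_A^{(j)}$ denoting the $j$-th derivative of $G_A(\varepsilon)$ at $0$, the rows in $A$ are
$$q_{AJ}=e^{-s\varepsilon}P_{AJ},\qquad g_A=e^{-s\varepsilon}\sum_{j=0}^\infty\frac{\varepsilon^j}{j!}G_A^{(j)}.\tag{2.2}$$
For the other rows put $(Q_k)_{\bar AJ}=\int t^kQ_{\bar AJ}(dt)$ and $G_{\bar A}^{(k)}=\int t^kG_{\bar A}(dt)$. If $(Q_{n+2})_{\bar AJ}$ and $G_{\bar A}^{(n+1)}$ are finite, Taylor's formula for $e^{-st}$ and dominated convergence give
$$q_{\bar AJ}=\sum_{k=0}^{n+2}\frac{(-s)^k}{k!}(Q_k)_{\bar AJ}+o(s^{n+2}),\qquad g_{\bar A}=\sum_{k=0}^{n+1}\frac{(-s)^k}{k!}G_{\bar A}^{(k)}+o(s^{n+1}).\tag{2.3}$$

Let $Q_1^*$ be the square matrix with rows $(Q_1)_{\bar AJ}$ on $\bar A$ and zero rows on $A$. The Cesàro limit $P^*$ exists, is stochastic, and satisfies $P^*P=P^*P^*=P^*$ (cf. DOOB [4], p. 175). A set $C\subseteq J$ is *closed* if $P_{lr}=0$ whenever $l\in C$ and $r\notin C$. These entries then vanish in $P^*$ and $Q_1^*$ as well.

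**2.2. LEMMA.** *If $Q_1^*$ is finite, then $W\overset{\rm def}{=}I-P+P^*Q_1^*$ is invertible.*

PROOF. Since $P^*P=P^*$, the support of each row of $P^*$ is closed and so contains an ergodic set. By assumption 2.1, every component of $P^*Q_1^*\mathbf 1$ is therefore positive.

Let $Wx=0$ with $x$ real. Premultiplication by $P^*$ gives $P^*Q_1^*x=0$, and hence $x=Px$. Thus the set on which $x$ attains its maximum $\mu$ is closed. For $l$ in this set
$$0=(P^*Q_1^*x)_l=\mu\,(P^*Q_1^*\mathbf 1)_l ,$$
so $\mu=0$. The same applies to $-x$, so $x=0$. $\square$

**2.3. DEFINITION.** Let $D$ be a closed disc $|\varepsilon|\le\rho$ in the complex plane. A matrix or vector function $\varphi(s,\varepsilon)$ has an *expansion of order* $p\ge0$ if
$$\varphi(s,\varepsilon)=\sum_{i=0}^ps^i\varphi_i(\varepsilon)+o(s^p)\qquad\text{as }s\downarrow0,$$
uniformly on $D$, with each $\varphi_i$ analytic in a neighborhood of $D$.

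The $\varphi_i$ are unique, and expansions of order $p$ may be added and multiplied. They may also be inverted in the usual way.

**2.4. LEMMA.** *If a square matrix $M$ has an expansion of order $p$ whose leading term $M_0$ is invertible on $D$, then $M^{-1}$ exists for small $s$ and has an expansion of order $p$.*

PROOF. The matrix $R=I-M_0^{-1}M$ has an expansion of order $p$ with leading term zero. Hence $R\to0$ and $R^{p+1}=o(s^p)$ uniformly, and the geometric series gives $M^{-1}=(I+R+\dots+R^p)M_0^{-1}+o(s^p)$. $\square$

## 3. THE PARTIAL LAURENT EXPANSION OF $v(s,\varepsilon)$

The following is theorem 3.1 of [12], with the statements on convergence and uniformity added. For $j<0$ the terms $V(i,j)$ and $G_A^{(j)}/j!$ are read as zero, and $\delta_{j0}$ is Kronecker's symbol.

**3.1. THEOREM.** *Fix a policy and an integer $n\ge-1$. Let assumption 2.1 hold, and let $(Q_{n+2})_{\bar AJ}$ and $G_{\bar A}^{(n+1)}$ be finite. Then there is a $\rho>0$, independent of $n$, such that*
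$$v(s,\varepsilon)=\sum_{i=-1}^ns^i\sum_{j=0}^\infty\varepsilon^jV(i,j)+o(s^n)\qquad\text{as }s\downarrow0,\tag{3.1}$$
*where the series converge and the remainder is uniform for $|\varepsilon|\le\rho$. For $-1\le i\le n$ and $j\ge0$ the vector $V(i,j)$ is the unique solution of*
$$[I-P]V(i,j)=a(i,j),\qquad P^*Q_1^*V(i,j)=P^*b(i,j).\tag{3.2}$$
*Here $a(-1,j)=0$, and for $0\le i\le n+1$*
$$a(i,j)=\begin{bmatrix}\displaystyle\sum_{k=1}^{i+1}\frac{(-1)^k}{k!}P_{AJ}V(i-k,j-k)+\frac{(-1)^i}{i!}\frac{G_A^{(j-i)}}{(j-i)!}\\[3ex] \displaystyle\sum_{k=1}^{i+1}\frac{(-1)^k}{k!}(Q_k)_{\bar AJ}V(i-k,j)+\delta_{j0}\frac{(-1)^i}{i!}G_{\bar A}^{(i)}\end{bmatrix}.$$
*The vector $b(i,j)$ is $a(i+1,j)$ with the term $k=1$ omitted from the lower block, that is,*
$$b(i,j)=a(i+1,j)+Q_1^*V(i,j).\tag{3.3}$$
*Thus $a(i,j)$ and $b(i,j)$ involve only coefficients whose indices precede $(i,j)$ lexicographically.*

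PROOF. Put $T=(P-q)/s$ and $w=sv$. By (2.2) and (2.3), $T$ and $g$ have expansions of order $n+1$ on any disc $D$ on which $G_A$ is analytic. The leading term of $T$ is $Q_1^*+\varepsilon P_A$, where $P_A$ is $P$ with its rows in $\bar A$ replaced by zero. Equation (2.1) and its product with $P^*$ read
$$[I-P]v=g-Tw,\qquad 0=P^*(g-Tw).\tag{3.4}$$
Adding $s$ times the first equation to the second gives
$$Mw=(sI+P^*)g,\qquad M\overset{\rm def}{=}I-P+(sI+P^*)T=[I+P^*/s][I-q].\tag{3.5}$$

The matrix $M$ has an expansion of order $n+1$ with leading term $W+\varepsilon P^*P_A$. By lemma 2.2 this term is invertible on $D$ once $\rho$ is small enough, a condition which does not involve $n$. By lemma 2.4, $M$ and hence its factor $I-q$ are invertible for small $s$, and $w=M^{-1}(sI+P^*)g$ has an expansion of order $n+1$. Writing its coefficients as Taylor series in $\varepsilon$ and dividing by $s$ gives (3.1).

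It follows that $g-Tw$ also has an expansion of order $n+1$. The coefficient of $s^{k-1}$ in $-T$ has the blocks $\frac{(-\varepsilon)^k}{k!}P_{AJ}$ and $\frac{(-1)^k}{k!}(Q_k)_{\bar AJ}$, so the coefficient of $s^i\varepsilon^j$ in $g-Tw$ is $a(i,j)$ for all $i\le n+1$. Comparing coefficients in (3.4) gives
$$[I-P]V(i,j)=a(i,j),\qquad P^*a(i+1,j)=0\qquad(-1\le i\le n),$$
which by (3.3) is (3.2). Finally, adding the two equations (3.2) shows that any solution satisfies
$$V(i,j)=W^{-1}\,[\,a(i,j)+P^*b(i,j)\,].\tag{3.6}$$
This proves uniqueness. $\square$

## 4. COMPUTING $n$-DISCOUNT, $m$-TIME OPTIMAL POLICIES

The policy is now shown in the notation. As in [12], put $F(-1,-1)=F$ and
$$F(i,j)=\{f\in F(i,j-1): V_f(i,j)\ge V_h(i,j)\text{ for all }h\in F(i,j-1)\},$$
$$F(i+1,-1)=\bigcap_{j\ge0}F(i,j).$$
The members of $F(n,m)$ are called *$n$-discount, $m$-time optimal*. Throughout this section $n$ is fixed. For each $i\le n$ the moments $(Q_{i+2})_{\bar AJ}$ and $G_{\bar A}^{(i+1)}$ are assumed finite for the policies in $F(i,-1)$, as the definition requires.

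In a Markov renewal program with data $P(f)$, $Q_1^*(f)$ and income $c_f$, the *gain* of $f$ is the solution $y$ of
$$[I-P(f)]y=0,\qquad P^*(f)Q_1^*(f)y=P^*(f)c_f .\tag{4.1}$$
It is unique by lemma 2.2. The reduction in theorems 4.2 and 4.5 of [12] is now immediate.

**4.1. THEOREM.** *Let $m\ge0$, and suppose that one vector $x$ satisfies $[I-P(f)]x=a_f(n,m)$ for all $f\in F(n,m-1)$; for $n=-1$ one may take $x=0$. Then $F(n,m)$ is the set of gain-optimal policies of the program with policy set $F(n,m-1)$ and income $c_f=b_f(n,m)-Q_1^*(f)x$.*

PROOF. The policies in $F(n,m-1)$ share all coefficients preceding $(n,m)$, so the income in a state depends only on the action taken there. By (3.2), $y=V_f(n,m)-x$ solves (4.1). As $x$ does not depend on $f$, maximizing $y$ is the same as maximizing $V_f(n,m)$. $\square$

**4.2. REMARK.** Formula (4.7) of [12] has $b(n-1,m)$, but the proof given there uses $b(n,m)$, as above.

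For $n\ge0$ the existence of a common $x$ has to be a hypothesis, although [12] treats it as automatic. Let all times be $1$, let state 2 be absorbing with no income, and let state 1 have two actions which lead to state 2 with incomes $1$ and $2$. Both policies lie in $F(0,-1)$, and for $n=m=0$ the vector $x$ would have to satisfy both $x_1-x_2=1$ and $x_1-x_2=2$.

An optimal policy can be found without this hypothesis. The method is the policy iteration of HOWARD [6] applied to ordered series, in the manner of [10] and JEROSLOW [8].

Let $\tilde q_f$ and $\tilde g_f$ be the expansions of $q_f$ and $g_f$ cut off after $s^{n+2}$ and $s^{n+1}$ respectively, with any moment that is not finite replaced by zero. Put $\tilde v_f=[I-\tilde q_f]^{-1}\tilde g_f$. The proof of theorem 3.1 applies to these data. By (3.5), $s\tilde v_f$ is analytic in $(s,\varepsilon)$ at the origin. By (3.6), the coefficient of $s^i\varepsilon^j$ in $\tilde v_f$ is $V_f(i,j)$ whenever $i\le n$ and $f\in F(i,-1)$.

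Call a series *positive* if its first nonzero coefficient, in the lexicographic order of $(i,j)$, is positive. Put
$$d(h,f)=\tilde g_h+\tilde q_h\tilde v_f-\tilde v_f .$$
Its $l$-th component depends on $h$ only through $h(l)$, and vanishes if $h(l)=f(l)$. The iteration step is as follows: if some action in some state $l$ makes this component positive, replace $f(l)$ by that action; otherwise stop.

Each step requires exact signs of series. If the incomes $G_l(\varepsilon)$ are polynomials, for example, the series are rational functions, and their signs are found from numerator and denominator.

**4.3. THEOREM.** *Under assumption 2.1 and the moment conditions of this section, the iteration stops after finitely many steps from any initial policy. The final policy belongs to $F(n,m)$ for every $m\ge0$.*

PROOF. Choose first $\varepsilon>0$ and then $s>0$ so small that each of the finitely many components of $d(h,f)$ and $\tilde v_h-\tilde v_f$, for $f,h\in F$, has at $(s,\varepsilon)$ the same sign as it has as a series.

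For small $s$, moreover, $\tilde q_h$ is non-negative and is positive exactly where $P(h)$ is. A row with mean intertransition time $\tau$ has sum $1$ if $\tau=0$, and sum $1-s\tau+O(s^2)<1$ otherwise. By assumption 2.1 a row of the second kind can be reached from every state. Hence $\sum_k\tilde q_h^{\,k}$ converges, and at the chosen point
$$\tilde v_h-\tilde v_f=\sum_{k=0}^\infty\tilde q_h^{\,k}\,d(h,f).$$

A step from $f$ to $h$ has $d(h,f)\ge0$ and $d(h,f)\ne0$. Thus $\tilde v_h\ge\tilde v_f$ and $\tilde v_h\ne\tilde v_f$, so no policy recurs. At the final policy $f$ we have $d(h,f)\le0$, and hence $\tilde v_h\le\tilde v_f$, for all $h$.

By the choice of $(s,\varepsilon)$, the coefficients of $\tilde v_f$ are then lexicographically maximal in every state. Since the members of $F(i,j-1)$ share all coefficients preceding $(i,j)$, induction gives $f\in F(i,j)$ for all $i\le n$ and $j\ge0$. $\square$
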